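# PARTIAL NORMALITY AND LINEAR REGULARITY OF CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We weaken the normality conditions by which Bakan, Deutsch, and Li characterized linear regularity. Consider $m\le\infty$ closed convex sets, all meeting some ball, in a Hilbert space or, more generally, a Hadamard space. Let $\lambda$ be their uniform normality constant. For an integer $2\le k\le m$, let $\lambda_k$ be the constant obtained when the intersection of all the sets is replaced by the intersections of $k$ of them. We prove that $\lambda^2\le\lambda_k^2\le\theta+(1-\theta)\lambda^2$, where $\theta=(m-k)/(k(m-1))$, or $\theta=1/k$ if $m=\infty$. The upper bound is attained for all $m$, $k$, and $\lambda$. Hence the sets have a common point and are linearly regular if and only if $\lambda_k>\sqrt\theta$ for some $k$.

For finitely many intersecting sets in a Hilbert space, we derive the corresponding characterization by tangent cones. When the intersection is bounded, only its strongly exposed points need be examined. When it has finite dimension $n$ and is not affine, a weak $L^p$ bound on the reciprocal normality constant of the feasible direction cones gives an error bound with exponent $2p/(2p+n-1)$, which is optimal for $n\ge2$. Finally, a Banach space admits a criterion of the form $\lambda_k\ge\varepsilon$, with $k$ and $\varepsilon<1$ independent of the collection, exactly when it is reflexive and has nontrivial type.

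2020 *Mathematics Subject Classification.* Primary 90C25, 41A65; Secondary 52A35, 46B20, 53C23.

*Key words and phrases.* Linear regularity, normal property, CHIP, property (G), Jung's inequality, Hölder error bound.

## 1. INTRODUCTION

*This paper asks how much of the normality of a collection of convex sets has to be verified before linear regularity follows.*

Linear regularity bounds the distance to an intersection by a multiple of the largest distance to the individual sets. Bauschke and Borwein [4] made it a basic hypothesis in the study of projection algorithms. For cones it amounts to Jameson's normal property, whose dual form is property (G) [11, 5].

Bakan, Deutsch, and Li [3, Theorems 6.1 and 6.2] carried this relationship over to closed convex sets $C_1,\dots,C_m$ in a Hilbert space, with nonempty intersection $C$. They showed that linear regularity is equivalent to the uniform normal property. They also identified its best constant with the infimum, over $x\in C$, of the normality constants of the $m$ feasible direction cones at $x$.

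Characterizations of this kind are known in Banach spaces [17] and, with further qualifications, for infinite collections [16, 20]. Nonconvex sets are considered in [21]. Zheng and Ng [22] reduced the points to be tested in such criteria to a recession core, a notion that extends the set of extreme points. These criteria all involve the full intersection, or its tangent or normal cones, and the global ones ask for a constant that is uniform over the points tested.

Our main purpose is to replace the full intersection by intersections of $k$ sets. We show that the resulting *partial* normal property implies the uniform normal property as soon as its constant exceeds
$$\sqrt{\frac{m-k}{k(m-1)}},$$
and we find the best linear regularity constant that can be deduced (Theorems 3.1, 3.2, and 4.1). For $k=m$ the threshold is $0$, and we recover the characterization in [3]. For every $m$ the threshold is at most $1/\sqrt k$, so the criterion of Theorem 3.1 extends to infinite collections with no compactness or continuity in the index. We also reduce the set of points tested, and we show what survives when the normality constants are not bounded away from $0$ (Theorem 5.1). These last two results have content even for two sets.

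The closest predecessors of Theorem 3.1 come from other subjects. The same threshold occurs in the dimension-free Helly theorem of Adiprasito, Bárány, Mustafa, and Terpai [1], and Kassabov [12] gave a criterion for subspaces in terms of pairwise angles. Remark 3.1 makes the comparison. To our knowledge, the sharp estimates of Sections 3–5 are new already in Euclidean spaces, and a reader may keep that case in mind until Section 6.

Section 2 contains the geometric lemmas. Partial normality is defined and related to linear regularity in Section 3, and Section 4 gives its conical and dual forms. Section 5 treats nonuniform normality, and Section 6 treats Banach spaces.

We end this section with the notation. The letter $H$ stands for a real Hilbert space with closed unit ball $B_H$. A *Hadamard space* is a complete geodesic metric space $X$ in which
$$d(x_\tau,p)^2\le(1-\tau)d(x_0,p)^2+\tau d(x_1,p)^2-\tau(1-\tau)d(x_0,x_1)^2 \tag{1.1}$$
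for each $p\in X$ and each constant speed geodesic $(x_\tau)_{0\le\tau\le1}$. In $H$ we have $x_\tau=(1-\tau)x_0+\tau x_1$, and (1.1) is an identity.

A *collection* is a family $\{C_i\}_{i\in I}$ of at least two nonempty closed convex sets for which
$$f(y):=\sup_{i\in I}d(y,C_i)$$
is finite. Finiteness means that some ball meets all the sets, and it is automatic if $I$ is finite or the sets have a common point. The function $f$ is $1$-Lipschitz. We write $C_J:=\bigcap_{i\in J}C_i$ for nonempty $J\subset I$, and $C:=C_I$. The number of indices is $m$, with $m=\infty$ for every infinite $I$. For integers $2\le k\le m$, put
$$\theta_k:=\frac{m-k}{k(m-1)}\quad(m<\infty),\qquad \theta_k:=\frac1k\quad(m=\infty).$$

For a nonempty closed convex set $D\subset H$, the metric projection onto $D$ is $P_D$. At $x\in D$, the cone of feasible directions is $\operatorname{con}(D-x)=\bigcup_{s>0}s(D-x)$. Its closure is the tangent cone $T_D(x)$, and its polar is the normal cone $N_D(x)$. When $D=C_i$ we write $T_i(x)$ and $N_i(x)$. The collection has the *CHIP* at $x\in C$ if $T_C(x)=\bigcap_iT_i(x)$.

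## 2. PROPERTIES OF CONVEX SETS AND BALLS

The three lemmas of this section are the tools for Theorem 3.1. The first lists standard facts (see [2]).

**Lemma 2.1.** *Let $X$ be a Hadamard space.*

(1) *If $D\subset X$ is nonempty, closed, and convex, then each $y\in X$ has a nearest point $p\in D$, and $d(z,p)^2\le d(z,y)^2-d(y,p)^2$ for all $z\in D$.*

(2) *A family of bounded closed convex sets has a common point if each of its finite subfamilies does.*

(3) *Each nonempty bounded set $S$ lies in a closed ball of least radius. We denote this radius by $\operatorname{rad}S$.*

In Euclidean spaces, the next lemma is Henk's extension [9] of Jung's inequality, in the form given by Brandenberg and König [6]. For $k=2$ in Hadamard spaces it is due to Lang and Schroeder [14]. We need all $k$ in Hadamard spaces, so we give a proof.

**Lemma 2.2.** *Let $S$ be a nonempty subset of a Hadamard space with at most $m\le\infty$ points, and let $k$ be an integer with $2\le k\le m$. If every subset of $S$ with at most $k$ points lies in a closed ball of radius $r$, then $S$ lies in a closed ball of radius $r/\sqrt{1-\theta_k}$.*

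*Proof.* Consider $n\ge3$ points $x_1,\dots,x_n$ whose smallest enclosing ball has center $c$ and radius $R$. We first show that, for some $j$,
$$\big(\operatorname{rad}\{x_i\mid i\ne j\}\big)^2\ge\frac{n(n-2)}{(n-1)^2}R^2. \tag{2.1}$$

Let $W$ be the set of $w\in\mathbb R^n$ for which some $z\in X$ satisfies $w_i>d(z,x_i)^2$ for all $i$. It is convex by (1.1), it is stable under increasing the coordinates, and it omits $(R^2,\dots,R^2)$. Separation gives $a_i\ge0$ with $\sum a_i=1$ such that
$$g(z):=\sum_i a_id(z,x_i)^2\ge R^2\quad\text{for all }z\in X.$$

Fix $z$ and put $s=d(c,z)$. Since $g(c)\le R^2$, applying (1.1) on the geodesic from $c$ to $z$ gives
$$R^2\le(1-\tau)R^2+\tau g(z)-\tau(1-\tau)s^2\quad(0<\tau<1).$$
Letting $\tau\to0$ after division by $\tau$, we get $g(z)\ge R^2+s^2$.

Choose $j$ with $a_j\le1/n$, and let $b=a_j/(1-a_j)\le1/(n-1)$. As $d(z,x_j)\le R+s$,
$$\max_{i\ne j}d(z,x_i)^2\ge\frac{R^2+s^2-a_j(R+s)^2}{1-a_j}=R^2+s^2-2bRs\ge(1-b^2)R^2 .$$
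The index $j$ does not depend on $z$, so (2.1) follows.

Now let $F\subset S$ have $n$ points, where $k<n<\infty$. Deleting one point at a time by (2.1), we obtain
$$r^2\ge(\operatorname{rad}F)^2\prod_{l=k+1}^n\frac{l(l-2)}{(l-1)^2}=\frac{n(k-1)}{k(n-1)}(\operatorname{rad}F)^2\ge(1-\theta_k)(\operatorname{rad}F)^2 .$$
The resulting bound on $\operatorname{rad}F$ is trivial for $n\le k$. Thus any finitely many of the closed balls of radius $r/\sqrt{1-\theta_k}$ centered in $S$ have a common point. By Lemma 2.1(2), all of them do. $\square$

The last lemma is the usual passage from a descent property to an error bound.

**Lemma 2.3.** *Let $g\ge0$ be a continuous function on a complete metric space, and let $\sigma>0$. Suppose that whenever $g(y)>0$, there is a point $z$ with $g(z)<g(y)-\sigma d(y,z)$. Then each $y$ is within distance $g(y)/\sigma$ of a zero of $g$.*

*Proof.* Ekeland's principle [8] gives a point $x$ with $g(x)+\sigma d(x,y)\le g(y)$ and $g(z)\ge g(x)-\sigma d(x,z)$ for all $z$. The hypothesis forces $g(x)=0$. $\square$

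## 3. PARTIAL NORMAL PROPERTIES

In this section we define the partial normality constants, compare them with the linear regularity constant, and show that the comparison is sharp.

**Definition 3.1.** Let $\{C_i\}_{i\in I}$ be a collection in a Hadamard space or a Banach space $X$.

(1) Its **uniform normality constant** $\lambda$ is the largest $\varepsilon\in[0,1]$ such that $\varepsilon\,d(y,C)\le f(y)$ for all $y\in X$. We set $\lambda=0$ if $C=\emptyset$. The collection is **linearly regular** if $\lambda>0$.

(2) Its **normality constant of order $k$**, denoted by $\lambda_k$, is the largest $\varepsilon\in[0,1]$ such that
$$\varepsilon\,d(y,C_J)\le f(y)\quad\text{for all }y\in X\text{ and all }J\subset I\text{ with }1\le|J|\le k .$$
We set $\lambda_k=0$ if one of these sets $C_J$ is empty.

In $H$, and for $0<\varepsilon\le1$, the inequality $\lambda_k\ge\varepsilon$ is the **partial normal property**
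$$\bigcap_{i\in I}(C_i+\eta\varepsilon B_H)\subset\bigcap_{1\le|J|\le k}(C_J+\eta B_H)\quad\text{for every }\eta>0. \tag{3.1}$$
The uniform normal property of [3] has the smaller set $C+\eta B_H$ on the right. Note also that (3.1) concerns only points near all the sets. It does not require any subcollection to be linearly regular by itself.

**Theorem 3.1.** *Let $\{C_i\}_{i\in I}$ be a collection of $m\le\infty$ closed convex sets in a Hadamard space, all meeting some ball. For every integer $k$ with $2\le k\le m$,*
$$\lambda^2\le\lambda_k^2\le\theta_k+(1-\theta_k)\lambda^2. \tag{3.2}$$
*Consequently, the following statements are equivalent:*

(1) *$C\ne\emptyset$ and the collection is linearly regular;*

(2) *$\lambda_k>\sqrt{\theta_k}$ for some integer $k$ with $2\le k\le m$.*

*Proof.* The first inequality holds because $C\subset C_J$. For the second, write $\mu=\lambda_k$ and $\theta=\theta_k$. We may assume $\mu^2>\theta$. Fix $\sigma>0$ with $\sigma^2<(\mu^2-\theta)/(1-\theta)$. It suffices to prove $\lambda\ge\sigma$.

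Since $1-\sigma^2>(1-\mu^2)/(1-\theta)$, there are $\eta\in(0,1)$ and $\beta\in(\sigma,1)$ such that
$$1-\beta^2=\frac{1-\mu^2+2\eta}{1-\theta}.$$
We verify the hypothesis of Lemma 2.3 for $f$. Let $t:=f(y)>0$, let $p_i$ be the point of $C_i$ nearest to $y$, and put $t_i=d(y,p_i)\le t$. The set
$$I_\eta:=\{i\in I\mid t_i^2>(1-\eta)t^2\}$$
is nonempty, and the supremum of $t_i$ over it is $t$.

First we enclose any $k$ of the points $p_i$, $i\in I_\eta$, in a small ball. Let $J\subset I_\eta$ with $1\le|J|\le k$. There is $z\in C_J$ with $D:=d(y,z)\le t/\mu$. Let $w$ be the point with parameter $\tau=\mu^2$ on the geodesic from $y$ to $z$. For $i\in J$, (1.1) and Lemma 2.1(1) give
$$
\begin{aligned}
d(w,p_i)^2&\le(1-\tau)t_i^2+\tau(D^2-t_i^2)-\tau(1-\tau)D^2\\
&=t_i^2-2\tau t_i^2+\tau^2D^2\\
&\le(1-\mu^2+2\eta)t^2 .
\end{aligned}
$$
By Lemma 2.2, there is therefore a single point $c$ with
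$$d(c,p_i)^2\le(1-\beta^2)t^2\quad\text{for all }i\in I_\eta. \tag{3.3}$$
In particular $c\neq y$, so $L:=d(y,c)>0$.

Next we move from $y$ toward $c$. For $0<h<L$, let $y_h$ be the point at distance $h$ from $y$ on this geodesic, and put $s=h/L$. If $i\in I_\eta$, then (1.1) and (3.3) give
$$d(y_h,C_i)^2\le d(y_h,p_i)^2\le t^2-s(\beta^2t^2+L^2)+s^2L^2\le t^2-2\beta th+h^2,$$
where we used $\beta^2t^2+L^2\ge2\beta tL$. If $i\notin I_\eta$, then $d(y_h,C_i)\le t\sqrt{1-\eta}+h$. Hence
$$f(y_h)\le\max\Big\{\sqrt{t^2-2\beta th+h^2},\ t\sqrt{1-\eta}+h\Big\}<t-\sigma h$$
for small $h>0$, because $\beta>\sigma$. Lemma 2.3 shows that $C\ne\emptyset$ and $\sigma d(\cdot,C)\le f$. This proves (3.2).

By (3.2), statement (2) implies $\lambda>0$. Conversely, suppose $\lambda>0$. Then (2) holds with $k=m$ when $m$ is finite, and with any $k>1/\lambda^2$ when $m=\infty$. $\square$

*Remark 3.1.* (a) Suppose that every $k$ of $m<\infty$ convex sets in a Euclidean space have a common point in a fixed unit ball. By [1, Theorem 5.1], some point is within $\sqrt{\theta_k}$ of all the sets. Iterating this result, as in Section 6 below, yields the implication (2) $\Rightarrow$ (1) in that setting, with the bound $\lambda\ge\lambda_k-\sqrt{\theta_k}$. That bound is not sharp for $k<m$. Near the threshold, (3.2) gives a lower bound of order $(\lambda_k-\sqrt{\theta_k})^{1/2}$.

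(b) For subspaces, the idea of deducing a global estimate from small subsystems underlies Knabe's spectral gap criterion [13]. It also underlies the pairwise angle criteria of Dymara and Januszkiewicz, Ershov and Jaikin-Zapirain, and Kassabov (see [12]).

The next theorem shows that the upper bound in (3.2) is attained for every value of $\lambda$. In particular, the strict inequality in Theorem 3.1(2) is needed, even when $C\ne\emptyset$.

**Theorem 3.2.** *Let $2\le m\le\infty$ and $\ell\in[0,1]$. There is a collection of $m$ sets containing $0$, in $\mathbb R^m$ if $m<\infty$ and in a separable Hilbert space otherwise, such that $\lambda=\ell$ and $\lambda_k^2=\theta_k+(1-\theta_k)\ell^2$ for every integer $2\le k\le m$.*

*Proof.* Put $c=(m\ell^2-1)/(m-1)$ if $m<\infty$, and $c=\ell^2$ if $m=\infty$. Choose $m$ unit vectors $e_i$ with $\langle e_i,e_j\rangle=c$ for $i\ne j$. They exist because their Gram matrix is positive semidefinite. If $|J|=k$ and $e_J$ is the average of the $e_i$ with $i\in J$, then
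$$\langle e_J,e_i\rangle=\|e_J\|^2=\frac{1+(k-1)c}{k}=\theta_k+(1-\theta_k)\ell^2=:\mu_k^2\quad(i\in J).$$
By (3.2), it suffices to construct sets with $\lambda\le\ell$ and
$$\mu_k\,d(y,C_J)\le t:=\max_{i\in J}d(y,C_i)\quad\text{whenever }|J|=k. \tag{3.4}$$

Suppose first that $\ell>0$ or $m=\infty$, so that every $\mu_k$ is positive. Let $C_i=\{y\mid\langle e_i,y\rangle\le0\}$. Then $y-te_J/\mu_k^2\in C_J$, which gives (3.4). Moreover, $d(e_J,C)=\mu_k$ and $f(e_J)=\mu_k^2$. Hence $\lambda\le\inf_k\mu_k=\ell$.

Suppose now that $\ell=0$ and $m<\infty$. Then $\sum e_i=0$, and we may take $e_i\in\mathbb R^{m-1}$. Let
$$C_i=\{(x,s)\in\mathbb R^{m-1}\times\mathbb R\mid\langle e_i,x\rangle+s^2\le0\}.$$
Adding the inequalities shows that $s=0$ on $C$. Thus $d((0,s),C)\ge|s|$, while $f(0,s)\le s^2$. So $\lambda=0$.

Since $\mu_m=0$, it remains to check (3.4) for $k<m$. Given $y=(x,s)$, choose $j\in J$ maximizing $\langle e_j,x\rangle$. Let $(x',s')=P_{C_j}y$ and $b=\|x-x'\|$. Then $\langle e_i,x\rangle-b+s'^2\le0$ for all $i\in J$. Therefore $(x-be_J/\mu_k^2,\,s')\in C_J$. Its squared distance from $y$ is $b^2/\mu_k^2+(s-s')^2\le t^2/\mu_k^2$. $\square$

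## 4. LINEAR REGULARITY AND PARTIAL NORMALITY OF CONES

We now work in $H$ and express linear regularity through cones at points of $C$. Until Corollary 4.1, the collection is finite and $C\ne\emptyset$.

**Definition 4.1.** For $x\in C$, let $\nu(x)$ be the largest $\varepsilon\in[0,1]$ such that
$$\varepsilon\,d(v,T_C(x))\le\max_i d(v,T_i(x))\quad\text{for all }v\in H.$$
Let $\nu_k(x)$ be the normality constant of order $k$ of $\{T_1(x),\dots,T_m(x)\}$. A nonempty set $A\subset C$ is **determining** if
$$d(y,C)=\sup_{x\in A}d(y-x,T_C(x))\quad\text{for all }y\in H.$$

We have $\operatorname{con}(C-x)=\bigcap_i\operatorname{con}(C_i-x)$, and distances do not change under closure. Hence $\nu(x)$ is the normality constant $\lambda_N(\operatorname{con}(C_1-x),\dots,\operatorname{con}(C_m-x))$ of [3], truncated at $1$. If $\nu(x)>0$, the CHIP holds at $x$. The inclusions $C_i-x\subset T_i(x)$ give the familiar estimate (cf. [3, 15])
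$$\nu(x)\,d(y-x,T_C(x))\le f(y)\quad(x\in C,\ y\in H). \tag{4.1}$$

The next two lemmas supply determining sets and a dual description of $\nu_k$.

**Lemma 4.1.** *If $Z$ is dense in $H$, then $P_C(Z)$ is determining. In particular, $C$ is determining. If $C$ is bounded, then its strongly exposed points form a determining set.*

*Proof.* Always $d(y-x,T_C(x))\le d(y,C)$. For $z\in Z$ and $x=P_Cz$, we have $z-x\in N_C(x)$, so $d(z-x,T_C(x))=d(z,C)$. Hence $d(y-x,T_C(x))\ge d(z,C)-\|y-z\|$. Letting $z\to y$ proves the first assertion.

Now let $C$ be bounded. Its support function $\sigma_C$ is continuous, and
$$d(y,C)=\sup_{\|u\|<1}\big[\langle u,y\rangle-\sigma_C(u)\big].$$
The vectors that strongly expose a given nonempty bounded closed convex subset of $H$ are dense in $H$ [18, Chapter 5]. So the supremum may be restricted to such $u$. If $u$ exposes $x$ and $\|u\|<1$, then $u\in N_C(x)$, and
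$$\langle u,y\rangle-\sigma_C(u)=\langle u,y-x\rangle\le d(y-x,T_C(x)).\qquad\square$$

**Lemma 4.2.** *Let $x\in C$ and $0<\varepsilon\le1$. Then $\nu_k(x)\ge\varepsilon$ if and only if every $u\in\sum_{i\in J}N_i(x)$ with $|J|\le k$ has a representation*
$$u=\sum_{i=1}^m u_i,\qquad u_i\in N_i(x),\qquad\varepsilon\sum_{i=1}^m\|u_i\|\le\|u\|. \tag{4.2}$$

*Proof.* The distance to a closed convex cone $K$ is the support function of $K^\circ\cap B_H$. Thus $\max_id(\cdot,T_i(x))$ is the support function of the weakly compact convex set
$$Q=\operatorname{co}\bigcup_i\big(N_i(x)\cap B_H\big)=\Big\{\sum_iu_i\ \Big|\ u_i\in N_i(x),\ \sum_i\|u_i\|\le1\Big\}.$$
The polar of $\bigcap_{i\in J}T_i(x)$ is the closure of $\sum_{i\in J}N_i(x)$. So the distance to this intersection is the support function of $Q_J=B_H\cap\sum_{i\in J}N_i(x)$. Therefore $\nu_k(x)\ge\varepsilon$ exactly when $\varepsilon Q_J\subset Q$ for all $|J|\le k$. By homogeneity this is (4.2). $\square$

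**Theorem 4.1.** *Let $C_1,\dots,C_m$, $2\le m<\infty$, be closed convex subsets of $H$ with $C\ne\emptyset$, and let $A\subset C$ be determining. Then*
$$\lambda=\inf_{x\in A}\nu(x). \tag{4.3}$$
*If the CHIP holds at every point of $A$, then*
$$\lambda^2\le\inf_{x\in A}\nu_k(x)^2\le\theta_k+(1-\theta_k)\lambda^2\quad(2\le k\le m). \tag{4.4}$$
*Moreover, the following statements are equivalent:*

(1) *the collection is linearly regular;*

(2) *the partial normal property (3.1) holds for some $k\in\{2,\dots,m\}$ and some $\varepsilon\in(\sqrt{\theta_k},1]$;*

(3) *the CHIP holds on $A$, and $\inf_{x\in A}\nu_k(x)>\sqrt{\theta_k}$ for some $k\in\{2,\dots,m\}$;*

(4) *the CHIP holds on $A$, and there are $k\in\{2,\dots,m\}$ and $\varepsilon\in(\sqrt{\theta_k},1]$ such that, at each $x\in A$, every sum of normals to at most $k$ of the sets has a representation (4.2).*

*Proof.* If $D$ is closed and convex and $x\in D$, then
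$$s^{-1}d(x+sv,D)=d\big(v,s^{-1}(D-x)\big)\longrightarrow d(v,T_D(x))\quad\text{as }s\downarrow0.$$
Applying this to $\lambda\,d(x+sv,C)\le\max_id(x+sv,C_i)$ gives $\lambda\le\nu(x)$ for all $x\in C$. Conversely, (4.1) and the definition of a determining set give $(\inf_A\nu)\,d(y,C)\le f(y)$. This proves (4.3).

If the CHIP holds at $x$, then $\nu(x)$ is the uniform normality constant of $\{T_1(x),\dots,T_m(x)\}$. Theorem 3.1, applied to these cones, yields
$$\nu(x)^2\le\nu_k(x)^2\le\theta_k+(1-\theta_k)\nu(x)^2.$$
Taking infima over $A$ and using (4.3), we obtain (4.4).

Statements (1) and (2) are equivalent by Theorem 3.1, and (3) and (4) are equivalent by Lemma 4.2. By (4.4), (3) implies (1). If (1) holds, then $\nu\ge\lambda>0$ on $C$, so the CHIP holds there. Now (4.4) gives (3) with $k=m$. $\square$

*Remark 4.1.* (a) For $A=C$, formula (4.3) is contained in [3, Corollary 6.1]. For $A=C$ and $k=m$, the equivalences are those of [3, Theorem 6.2]. For bounded $C$, Lemma 4.1 lets us use strongly exposed points where [22] uses extreme points.

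(b) Statement (4) asks for property (G) only on sums of $k$ normals.

(c) The CHIP cannot be omitted from (3). Two externally tangent discs have $\nu_2=1$ at their common point, but they are not linearly regular.

If the subcollections are tested on their own intersections, no CHIP assumption is needed and the collection may be infinite.

**Corollary 4.1.** *Let $\{C_i\}_{i\in I}$ be $m\le\infty$ closed convex subsets of $H$, all meeting some ball. Let $2\le k\le m$ be an integer, and let $\sqrt{\theta_k}<\mu\le1$. Suppose that for each $J$ with $|J|=k$, we have $C_J\ne\emptyset$ and the cones $\operatorname{con}(C_i-x)$, $i\in J$, have normality constant at least $\mu$ at every $x\in C_J$. Then $C\ne\emptyset$, and*
$$d(y,C)\le\sqrt{\frac{1-\theta_k}{\mu^2-\theta_k}}\ \sup_{i\in I}d(y,C_i)\quad\text{for all }y\in H.$$

*Proof.* Formula (4.3), applied to each such subcollection, gives $\mu\,d(\cdot,C_J)\le f$. Every smaller index set lies in one with $k$ elements, so $\lambda_k\ge\mu$. Now apply (3.2). $\square$

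By (3.4) and (4.3), the examples of Theorem 3.2 show that the threshold and the constant in this corollary are also best possible.

## 5. NONUNIFORM NORMALITY AND HÖLDER REGULARITY

By (4.3), linear regularity fails as soon as $\inf_C\nu=0$. In this section we show that an error bound persists if $\nu$ is small only on a small set.

The collection is again finite, with $C\ne\emptyset$. We assume that the affine hull $E$ of $C$ has finite dimension $n$ and that $C\ne E$. The space $H$ may be infinite-dimensional. Let $\mathcal H^{n-1}$ be Hausdorff outer measure, normalized to agree with Lebesgue measure on $\mathbb R^{n-1}$. Let $\omega_{n-1}$ be the volume of the unit ball of $\mathbb R^{n-1}$, with $\omega_0=1$.

**Definition 5.1.** Let $\Sigma:=\{z\in E\mid d(z,C)=1\}$. The **distribution of the normality constant** is
$$\Delta(s):=\mathcal H^{n-1}\{z\in\Sigma\mid\nu(P_Cz)\le s\}\quad(s>0).$$

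Measuring on the parallel surface $\Sigma$ gives weight to the corners of $C$ as well as to its flat parts.

**Lemma 5.1.** *If $y\in E$ and $0<\delta:=d(y,C)\le1$, then*
$$\Delta\big(2f(y)/\delta\big)\ge\omega_{n-1}(\delta/2)^{(n-1)/2}. \tag{5.1}$$

*Proof.* Put $x_0=P_Cy$, $u_0=(y-x_0)/\delta$, and $z_0=x_0+u_0\in\Sigma$. For $z\in\Sigma$, put $x=P_Cz$ and $u=z-x$, a unit vector in $N_C(x)$. Since $\langle u_0,x-x_0\rangle\le0$,
$$\|z-z_0\|^2\ge\|u-u_0\|^2+2\langle u,x-x_0\rangle .$$
As $\delta\le1$, it follows that
$$d(y-x,T_C(x))\ge\langle u,y-x\rangle=\delta-\tfrac\delta2\|u-u_0\|^2-\langle u,x-x_0\rangle\ge\delta-\tfrac12\|z-z_0\|^2 .$$
By (4.1), we therefore have $\nu(P_Cz)\le2f(y)/\delta$ on the cap $\Gamma=\{z\in\Sigma\mid\|z-z_0\|^2\le\delta\}$.

To measure $\Gamma$, let $w\in E-x_0$ satisfy $w\perp u_0$ and $\|w\|^2\le\delta/2$. Then $d(z_0+w,C)\ge\langle u_0,u_0+w\rangle=1$, whereas
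$$d(z_0+w-\|w\|^2u_0,\,C)^2\le(1-\|w\|^2)^2+\|w\|^2\le1 .$$
So the segment joining these two points contains some $z\in\Sigma$, and $\|z-z_0\|^2\le\|w\|^2+\|w\|^4\le\delta$. Thus the orthogonal projection of $\Gamma-z_0$ along $u_0$ contains an $(n-1)$-dimensional ball of radius $\sqrt{\delta/2}$. Projection does not increase $\mathcal H^{n-1}$, and (5.1) follows. $\square$

**Theorem 5.1.** *Let $C_1,\dots,C_m$ be finitely many closed convex subsets of $H$ whose intersection $C$ is nonempty, has finite dimension $n$, and is not an affine set.*

(1) *The collection is linearly regular if and only if $\Delta(s_0)=0$ for some $s_0>0$.*

(2) *Suppose there are $p,s_0>0$ and $M\ge0$ with $\Delta(s)\le Ms^p$ for $0<s\le s_0$. Then there is a constant $\kappa$ such that*
$$d(y,C)\le\kappa\big(f(y)+f(y)^\alpha\big)\quad\text{for all }y\in H,\qquad\text{where }\alpha=\frac{2p}{2p+n-1}.$$

(3) *For every $n\ge2$ and $p>0$, the exponent $\alpha$ in (2) cannot be increased, even for two sets in $\mathbb R^{n+1}$.*

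*Proof.* We begin with (2). Let $y\in E$ and $\delta=d(y,C)\in(0,1]$. Either $2f(y)/\delta>s_0$, or (5.1) gives
$$\omega_{n-1}(\delta/2)^{(n-1)/2}\le M\big(2f(y)/\delta\big)^p. \tag{5.2}$$
In the first case $\delta\le2f(y)/s_0$. In the second, $\delta$ is at most a constant times $f(y)^\alpha$. Taking $\delta=1$ shows that $f\ge c_0$ on $\Sigma$ for some $c_0>0$.

If $y\in E$ and $\delta>1$, then convexity of $f$ on the segment from $P_Cy$ to $y$ gives $f(y)\ge c_0\delta$. So the required estimate holds on $E$.

The set $\Sigma$ has positive measure by Lemma 5.1, and $\Delta(s)\to0$ as $s\to0$. Hence $\nu(x_*)>0$ for some $x_*\in C$. Since $x_*+T_C(x_*)\subset E$, (4.1) gives $d(y,E)\le af(y)$ for all $y\in H$, where $a=1/\nu(x_*)$. Therefore
$$d(y,C)\le af(y)+d(P_Ey,C),\qquad f(P_Ey)\le(1+a)f(y),$$
and (2) follows.

If $\Delta(s_0)=0$, the argument above applies with $M=0$. Then (5.2) cannot occur, and the resulting bound is linear. Conversely, if $\lambda>0$, then $\Delta(s)=0$ for $s<\lambda$ by (4.3). This proves (1).

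For (3), fix a unit vector $e\in\mathbb R^n$ and put $q=(n-1)/p$. Define
$$w(u)=\big(\|u-e\|/2\big)^q\quad(\|u\|=1),\qquad h(y)=\sup_{\|u\|=1}w(u)\max\{\langle u,y\rangle-1,0\}\quad(y\in\mathbb R^n).$$
The function $h$ is convex and continuous, and it vanishes exactly on the unit ball $B$ of $\mathbb R^n$. Let $C_1$ be its epigraph and $C_2=\mathbb R^n\times\{0\}$. Then $C=B\times\{0\}$, and $\Sigma$ consists of the points $(2u,0)$ with $\|u\|=1$.

At $x=(u,0)$ with $\|u\|=1$ and $u\ne e$, we have
$$T_1(x)\subset\{(v,r)\mid w(u)\langle u,v\rangle\le r\},\qquad T_C(x)=\{(v,0)\mid\langle u,v\rangle\le0\}.$$
If $(v,r)$ is within distance $t$ of both $T_1(x)$ and $T_2(x)$, then $|r|\le t$ and $w(u)\langle u,v\rangle\le(1+\sqrt2)t$. Its distance to $T_C(x)$ is thus at most $4t/w(u)$. Hence $\nu(x)\ge w(u)/4$. So $\nu(u,0)\le s$ forces $\|u-e\|\le2(4s)^{1/q}$, and $\Delta(s)=O(s^{(n-1)/q})=O(s^p)$.

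On the other hand, $y_\delta=((1+\delta)e,0)$ is at distance $\delta$ from $C$. The quantity
$$\langle u,(1+\delta)e\rangle-1=\delta-\tfrac12(1+\delta)\|u-e\|^2$$
is at most $\delta$, and it is positive only if $\|u-e\|^2<2\delta$. Therefore
$$f(y_\delta)\le h((1+\delta)e)\le\delta^{1+q/2}=\delta^{1/\alpha}.$$
Letting $\delta\to0$ excludes every exponent larger than $\alpha$. $\square$

*Remark 5.1.* By Chebyshev's inequality, the hypothesis of (2) holds if $1/(\nu\circ P_C)$ has a majorant in $L^p(\Sigma)$. The uniform condition of [3] corresponds to $p=\infty$. For finite $p$, we claim only sufficiency. The step from an integral bound to a uniform one by measuring a cap parallels Vitale's comparison [19] of the $L^p$ and Hausdorff metrics on convex bodies.

## 6. PARTIAL NORMALITY IN BANACH SPACES

Since the characterization in [3] has Banach space versions, it is natural to ask the same about Theorem 3.1. Here the answer depends on the space.

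A real Banach space $X$ has *nontrivial type* if there are $q>1$ and $T$ such that
$$\mathbb E\Big\|\sum_j\pm x_j\Big\|\le T\Big(\sum_j\|x_j\|^q\Big)^{1/q}$$
for all finite sequences in $X$, where the signs are independent and uniform. We use the following classical facts.

- $X$ has nontrivial type if and only if $X^*$ does [7, Chapter 13].
- If a space fails to have nontrivial type, then for all $n$ and $\delta\in(0,1)$ its unit ball contains $g_1,\dots,g_n$ with $\|\sum b_ig_i\|\ge(1-\delta)\sum|b_i|$ for all scalars $b_i$ [7, Chapter 13].
- The unit ball of a nonreflexive space contains a decreasing sequence of nonempty closed convex sets with empty intersection (Šmulian's theorem).

**Theorem 6.1.** *For a real Banach space $X$, the following statements are equivalent:*

(1) *$X$ is reflexive and has nontrivial type;*

(2) *there are numbers $r_k\to0$ such that $\lambda\ge\lambda_k-r_k$ for every $k$ and every collection in $X$;*

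(3) *there are $k$ and $\varepsilon<1$ such that every collection in $X$ with $C\ne\emptyset$ and $\lambda_k\ge\varepsilon$ is linearly regular.*

*Proof.* (1) $\Rightarrow$ (2) Let $q>1$ and $T$ be as above for $X^*$, and put $r_k=2Tk^{1/q-1}$. We may assume $\mu:=\lambda_k>r_k$. We claim that each $y$ with $f(y)>0$ admits $y'$ with
$$\|y'-y\|\le f(y)/\mu,\qquad f(y')\le r_kf(y)/\mu. \tag{6.1}$$

After translating and scaling, we may take $y=0$ and $f(y)=\mu$. By reflexivity, every $C_J$ with $|J|\le k$ then meets the unit ball $B_X$. Let $\Phi$ be the set of affine functions $e-\sigma$, with $e\in B_{X^*}$ and $\sigma\in\mathbb R$, that are nonpositive on at least one $C_i$. By separation, $f=\sup\Phi$. Since $B_X$ is weakly compact, the minimax theorem gives
$$\min_{B_X}f=\sup_{e-\sigma\in\operatorname{co}\Phi}\big(-\|e\|-\sigma\big).$$

Each $e-\sigma\in\operatorname{co}\Phi$ is the expectation of a random element of $\Phi$ taking finitely many values. Let $\tilde e-\tilde\sigma$ be the average of $k$ independent copies. This average is nonpositive at some point of $B_X$, so $-\tilde\sigma\le\|\tilde e\|$. Symmetrization and the type inequality give $\mathbb E\|\tilde e-e\|\le r_k$. Taking expectations, we obtain $-\sigma\le\|e\|+r_k$. Hence $\min_{B_X}f\le r_k$, which is (6.1).

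Iterating (6.1) and summing the geometric series produces a point of $C$ within $f(y)/(\mu-r_k)$ of $y$.

(2) $\Rightarrow$ (3) Take $\varepsilon=1/2$ and any $k$ with $r_k<1/2$.

(3) $\Rightarrow$ (1) Suppose first that $X$ is not reflexive. Write $X=Y\oplus\mathbb Rw$, where $Y$ is a closed hyperplane, necessarily nonreflexive. Choose decreasing nonempty closed convex sets $D_n\subset B_Y$ with empty intersection, and put
$$C_n=\{rz+sw\mid z\in D_n,\ s^2\le r\le1\}.$$
These sets are convex and contain $0$. They are closed, as one sees by passing to a subsequence along which $r$ converges. They decrease, so $\lambda_k=1$ for every $k$.

Suppose $x+sw\in C$ with $x\in Y$ and $s\ne0$. Then $x=\rho_nz_n$ with $z_n\in D_n$ and $\rho_n\in[s^2,1]$. A subsequence of $(z_n)$ would converge to a point of $\bigcap D_n$, which is impossible. Thus $C\subset Y$, and $d(sw,C)\ge|s|\,d(w,Y)$. But $f(sw)\le s^2$ for $|s|\le1$. Hence $\lambda=0$, and (3) fails.

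Suppose next that $X$ does not have nontrivial type, and fix $k$ and $\varepsilon<1$. Choose $n>k$ large and $\delta>0$ small so that
$$\beta:=(1-\delta)(1-k/n)-2\delta>0\quad\text{and}\quad\beta/(1+\delta)\ge\varepsilon.$$
Take $g_1,\dots,g_n\in B_{X^*}$ as in the second fact above, let $\bar g$ be their average, and put $e_i=(g_i-\bar g)/2$. Then $\|e_i\|\le1$ and $\sum e_i=0$. A convex combination $\sum a_ie_i$ with at most $k$ nonzero coefficients has norm at least
$$\tfrac12(1-\delta)\sum_{i=1}^n|a_i-1/n|\ge(1-\delta)(1-k/n)=\beta+2\delta.$$
By the minimax theorem, for each $J$ with $|J|\le k$ there is $v_J\in B_X$ with $e_i(v_J)\ge\beta+\delta$ for all $i\in J$.

Since $X$ is infinite-dimensional, there is a unit vector $w$ annihilated by $e_1,\dots,e_n$. Choose $e_0\in B_{X^*}$ with $e_0(w)=1$, and define
$$\varphi_i(y)=e_i(y)+\delta\Big(\sqrt{1+e_0(y)^2}-1\Big),\qquad C_i=\{y\mid\varphi_i(y)\le0\}\quad(1\le i\le n).$$
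Each $\varphi_i$ is convex and $(1+\delta)$-Lipschitz. For $i\in J$ it decreases at rate at least $\beta$ in the direction $-v_J$. Hence
$$\beta\,d(y,C_J)\le\max_{i\in J}\max\{\varphi_i(y),0\}\le(1+\delta)f(y), \tag{6.2}$$
so $\lambda_k\ge\varepsilon$.

Clearly $0\in C$, and adding the inequalities $\varphi_i\le0$ shows that $C\subset\ker e_0$. Thus $d(sw,C)\ge|s|$. The first inequality in (6.2), with $|J|=1$, gives $f(sw)=O(s^2)$. Again $\lambda=0$, and (3) fails. $\square$

*Remark 6.1.* The sampling argument for (6.1) is Maurey's method. Ivanov [10] used it in proving that a dimension-free Helly theorem for finite families holds exactly in the spaces of nontrivial type, and (6.1) is a version of that Helly theorem. Reflexivity enters Theorem 6.1 because infinite collections are allowed.
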